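# ON A DIRECT PROOF OF THE DURATION-DISPERSION INEQUALITY FOR PORTFOLIO IMMUNIZATION

Claude

*Autonomous unpublished manuscript*

**Summary.** This note concerns the lower bound of Kałuszka and Kondratiuk-Janyska (2004a) on the horizon value of a portfolio of default-free, noncallable bonds. As in their work, there is one liability, short sales are excluded, bonds are priced by the initial forward curve and shocks to that curve are additive. The bound is proved at full strength by summing one inequality over the payment dates. The only analytic fact needed is $e^x\ge 1+x$, applied with a normalization of the kind used by Pólya.

**Keywords:** immunization, duration gap, dispersion measure, Fong-Vasicek inequality, elementary proof.

## 1. INTRODUCTION

An investor who buys bonds to meet a debt at a known date needs to know how much a movement of interest rates can cost. Redington (1952) and Fisher and Weil (1971) showed that matching durations gives protection against parallel movements. For movements of other shapes a loss is possible, and the task is to bound it. Fong and Vasicek (1984), Nawalkha and Chambers (1996) and Balbás and Ibáñez (1998) obtained bounds which are linear in a measure of the dispersion of payments around the horizon. See also Balbás, Ibáñez and López (2002).

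Kałuszka and Kondratiuk-Janyska (2004a) strengthened these bounds to exponential ones involving both the duration gap and a general dispersion measure. Random shocks and multiple liabilities were treated in Kałuszka and Kondratiuk-Janyska (2004b) and Kondratiuk-Janyska and Kałuszka (2006), respectively. The proof of the exponential bound represents the payments by a probability distribution, applies the Jensen inequality and then estimates the infimum of the mean exponent over the shocks. The closest later argument known to us is that of Luxenberg, Schiele and Boyd (2022, section 2.2), who obtain the analogue of the Jensen step from the convexity of the log-sum-exp function. In both papers a convexity theorem supplies the exponential bound, and $e^x\ge1+x$ is used afterwards to weaken it to a linear one.

Our purpose is to show that, in the model of section 2, the inequality $e^x\ge1+x$ does the whole job (see section 3). The underlying device is old. Normalizing before applying this inequality is Pólya's way of proving the arithmetic-geometric mean inequality (see Steele, 2004, chapter 2, and Eberl, 2022), and a supporting line also gives the textbook proof of the Jensen inequality. Here we normalize by the claimed bound itself, so that one tangent line serves all shocks and no inequality between means has to be proved or quoted. The original proof is already short, so the gain is modest. It lies in removing the one theorem on which that proof depends, together with the Stieltjes integrals and the calculation with infima.

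## 2. PRELIMINARY NOTATIONS

We keep the model and symbols of Kałuszka and Kondratiuk-Janyska (2004a). Time runs over $[0,T]$, the horizon is $m\in(0,T)$ and $g$ is the initial instantaneous forward rate. A capital $C>0$ is invested at time $0$ against the liability $L=C\exp\left(\int_0^m g(s)ds\right)$, payable at $m$.

There are $n$ bonds. The payment of bond $i$ at date $t$, carried to time $m$ along the curve $g$, is worth $c_{it}\ge0$. The price of this bond is its present value,

$$P_i=\exp\left(-\int_0^m g(s)ds\right)\sum_t c_{it},$$

where sums over $t$ range over the payment dates in $[0,T]$.

**Definition.** A vector of holdings $q=(q_1,\dots,q_n)$ is **feasible** if all $q_i\ge0$ and $\sum_i q_iP_i=C$. Its payment weights and its **duration** are

$$c(t,q)=\frac1L\sum_{i=1}^n q_ic_{it},\qquad D(q)=\sum_t t\,c(t,q).$$

A feasible portfolio with $D(q)=m$ is **duration-matching**.

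Inserting the prices into the budget equation gives, for every feasible $q$,

$$c(t,q)\ge0,\qquad \sum_t c(t,q)=1. \tag{1}$$

The original proof uses the same property when it treats the weights as a probability distribution.

A shock is an integrable function $k$ on $[0,T]$ which is added to $g$. The horizon value of $q$ after the shock, and the value guaranteed over a class $K$ of shocks, are

$$V(q,k)=L\sum_t c(t,q)\exp\left(\int_t^m k(s)ds\right),\qquad V(q,K)=\inf_{k\in K}V(q,k). \tag{2}$$

Let $A$ be a real-valued functional on the shocks under consideration, with $A(0)=0$ and $A(k+c)=A(k)+c$ for constants $c$. Let $W$ be a nonnegative convex function on $[0,T]$ with $W(m)=0$, and let $0\le a\le\infty$. Put

$$K(W,a)=\left\{k;\ \int_m^t\big(k(s)-A(k)\big)ds\le W(t)\text{ for }0\le t\le T,\ \ |A(k)|\le a\right\} \tag{3}$$

and $M^W=\sum_t W(t)c(t,q)$. We use the conventions $\infty\cdot0=0$ and $e^{-\infty}=0$.

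## 3. DURATION-DISPERSION INEQUALITIES

The following is the main result of Kałuszka and Kondratiuk-Janyska (2004a, theorem 1).

**Theorem 1.** *In the model of section 2, every feasible portfolio $q$ satisfies*

$$V(q,K(W,a))\ge L\exp\left(-a|m-D(q)|-M^W\right). \tag{4}$$

**Proof.** Put $r=a|m-D(q)|+M^W$. We may assume $r<\infty$, since otherwise the bound is zero. For $k\in K(W,a)$ and every $t$, the inequality $e^x\ge1+x$ and (3) give

$$\exp\left(r+\int_t^m k(s)ds\right)\ \ge\ 1+r+A(k)(m-t)-W(t). \tag{5}$$

Multiply by $c(t,q)$ and sum over $t$. By (1), (2) and $|A(k)|\le a$,

$$\frac{e^r\,V(q,k)}{L}\ \ge\ 1+a|m-D(q)|+A(k)\big(m-D(q)\big)\ \ge\ 1.\qquad\square$$

The proof makes no use of the convexity or sign of $W$, of the condition $W(m)=0$, or of the two identities imposed on $A$. For a continuous stream of payments one integrates (5) instead of summing it.

The second theorem of the same paper follows by changing $r$. For a real number $\alpha$, let $K_\alpha(W)$ consist of the shocks with $\int_m^t(k(s)-\alpha)ds\le W(t)$ for $0\le t\le T$.

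**Theorem 2.** *In the model of section 2, every feasible portfolio $q$ satisfies*

$$V(q,K_\alpha(W))\ge L\exp\left(\alpha(m-D(q))-M^W\right). \tag{6}$$

**Proof.** Take $r=\alpha(D(q)-m)+M^W$. For $k\in K_\alpha(W)$, inequality (5) holds with $\alpha$ in place of $A(k)$. After weighting by $c(t,q)$, its left side sums to $e^rV(q,k)/L$ and its right side sums to $1$. $\square$

Examples 1-3 recall how the classical bounds follow. These applications are due to Kałuszka and Kondratiuk-Janyska (2004a). We write $M^2=\sum_t(t-m)^2c(t,q)$ and $M^A=\sum_t|t-m|c(t,q)$, and fix $\lambda>0$.

**Example 1.** Suppose that $k$ is differentiable and $k'\le\lambda$. Then $k(s)-k(m)\le\lambda(s-m)$ for $s\ge m$, and the opposite inequality holds for $s\le m$. Thus $k\in K(W,\infty)$ with $A(k)=k(m)$ and $W(t)=\frac\lambda2(t-m)^2$. For a duration-matching portfolio, theorem 1 yields

$$V(q,k)\ge L\exp\left(-\tfrac\lambda2M^2\right)\ge L\left(1-\tfrac\lambda2M^2\right).$$

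The last expression is the bound of Fong and Vasicek (1984).

**Example 2.** Suppose that $\sup k-\inf k\le\lambda$, and take $A(k)=\frac12(\sup k+\inf k)$. Then $|k-A(k)|\le\lambda/2$, so $k\in K(W,\infty)$ with $W(t)=\frac\lambda2|t-m|$. For a duration-matching portfolio,

$$V(q,k)\ge L\exp\left(-\tfrac\lambda2M^A\right)\ge L\left(1-\tfrac\lambda2M^A\right),$$

which contains the bound of Balbás and Ibáñez (1998).

**Example 3.** Suppose that $|k|\le\lambda$. Then $k\in K_0(W)$ with $W(t)=\lambda|t-m|$. By theorem 2, every feasible portfolio satisfies

$$V(q,k)\ge L\exp\left(-\lambda M^A\right)\ge L\left(1-\lambda M^A\right),$$

which contains the bound of Nawalkha and Chambers (1996).

Our last example explains why avoiding the Jensen inequality matters. The case of it needed for finitely many payments is the weighted arithmetic-geometric mean inequality, and this is itself a special case of theorem 1.

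**Example 4.** Let $y_1,\dots,y_n>0$, and let $p_1,\dots,p_n\ge0$ sum to $1$. Put $y=\max_j y_j$ and $w_j=\ln(y/y_j)\ge0$. Choose $\lambda$ so large that all the dates $t_j=m+\sqrt{2w_j/\lambda}$ lie in $[m,T]$. Let $g=0$ and $C=L=1$, and let bond $j$ pay one unit at $t_j$ and nothing else. The portfolio $q=(p_1,\dots,p_n)$ is feasible.

Take $A(k)=k(m)$ and $W(t)=\frac\lambda2(t-m)^2$. The shock $k(s)=\lambda(s-m)$ belongs to $K(W,0)$, and

$$V(q,k)=\sum_j p_je^{-w_j},\qquad M^W=\sum_j p_jw_j.$$

Hence (4), multiplied by $y$, gives

$$\sum_j p_jy_j\ \ge\ \prod_j y_j^{p_j}.$$

Every proof of theorem 1 therefore either relies on a result which yields this inequality or proves it along the way. The original proof does the former, and the summation of (5) does the latter.

## O BEZPOŚREDNIM DOWODZIE NIERÓWNOŚCI IMMUNIZACYJNEJ

**Streszczenie.** Nota zawiera elementarny dowód oszacowania Kałuszki i Kondratiuk-Janyskiej (2004a), które ogranicza z dołu wartość portfela obligacji za pomocą luki duracyjnej i miary rozrzutu płatności. Zakładamy jedno zobowiązanie, pewne i ustalone płatności, brak krótkiej sprzedaży, wycenę według początkowej krzywej terminowej oraz addytywne zaburzenia tej krzywej. Dowód sprowadza się do zsumowania nierówności $e^x\ge1+x$ po terminach płatności, z normalizacją wzorowaną na pomyśle Pólyi.
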